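# A Speed Limit for Sample Adaptive MCMC with Gaussian Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (Zhu, 2019) fits a proposal to $N$ points, draws a new point, and deletes one of the $N+1$. It is designed to find the target from an untuned start. We prove limits on how fast it can do so with the moment-matched Gaussian proposal in one dimension.

For every $N\ge3$ and all large $R$, moving from $\mathcal N(-R,1)$ to the target $\mathcal N(0,1)$ takes at least $c\sqrt N R^2$ iterations, with $c$ universal. For fixed $N$, no choice of initialization density avoids the slowdown: on a Gaussian posterior with precision $\beta\to\infty$, the burn-in has order exactly $\beta$. The lower bound extends to smooth log-concave targets with a nondegenerate mode. In contrast, widening the proposal by a large enough factor, depending only on $N$, reduces the burn-in on the Gaussian posterior to $O(\log\beta)$.

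The key step is that, when the points climb a slope and the worst is always deleted, the sum of the fourth powers of their pairwise distances is a supermartingale.

## 1 Introduction

An adaptive sampler is useful only if it adapts in reasonable time. For Sample Adaptive MCMC (SA-MCMC), Zhu (2019) proves ergodicity with Gaussian proposals, without a rate. His explicit rate requires the ratio of proposal to target to be bounded above and below over the whole proposal family, which excludes the Gaussian location-scale family. He also argues that SA-MCMC recovers from a badly matched start, in contrast to the adaptive independence sampler of Holden et al. (2009).

We ask how fast this recovery can be. The sampler is affine invariant and has no fixed step size, so one might expect it to lengthen its steps and cover $R$ standard deviations in $O(\log R)$ iterations. Random-walk Metropolis with unit steps takes $O(R)$. We show that one-dimensional Gaussian SA-MCMC needs at least order $R^2$, even when the target belongs to its proposal family, and the bound grows with $N$. On a steep slope, deleting the worst point removes more spread than the new point adds. The points therefore contract until the slope is no longer steep on their own scale.

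**Related work.** The closest results concern estimation-of-distribution algorithms in optimization. Grahl et al. (2005) use deterministic recursions for the population mean and variance to show that repeated truncation and Gaussian refitting travels only a bounded distance on a monotone objective. Yuan and Gallagher (2005) and Bosman and Grahl (2008) enlarge the variance as a remedy. The idea of contraction on a slope, and its cure, come from that literature. Those recursions do not describe SA-MCMC, which has finitely many points, retains old ones, and is ergodic. Its deletion weights also protect outlying points. Grinfeld et al. (2015) use the sum of squared pairwise distances as a Lyapunov function for a different replacement process. That sum can have upward drift here, which is why we use fourth powers.

Within MCMC, Vihola (2011) studies covariance collapse for Adaptive Metropolis, and Tan and Chen (2026) prove geometric ergodicity of affine invariant ensemble Langevin dynamics. Brown and Jones (2022) derive convergence lower bounds from rejection probabilities, whereas our bound controls the distance that accepted moves cover. We know of no published bound on how the burn-in of finite-$N$ Gaussian SA-MCMC depends on its starting point.

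## 2 The sampler

Let $N\ge3$ and let $p>0$ be an unnormalized density on $\mathbb R$. A state is $S=(\theta_1,\dots,\theta_N)$, with mean $\mu$ and variance $\sigma^2=\frac1N\sum_n(\theta_n-\mu)^2>0$. Let $q(\cdot\mid S)$ be the density of $\mathcal N(\mu,\gamma^2\sigma^2)$. **We take $\gamma=1$ except in Theorem 3.**

An iteration draws $\theta_{N+1}=\mu+\gamma\sigma Z$, with $Z$ standard normal. Let $S_{-n}$ be $S$ with $\theta_n$ replaced by $\theta_{N+1}$, and let $S_{-(N+1)}=S$. The next state is $S'=S_{-J}$, where $J\in\{1,\dots,N+1\}$ has probabilities proportional to
$$\lambda_n=q(\theta_n\mid S_{-n})/p(\theta_n).$$

This kernel $P$ is affine equivariant and is defined even if $p$ is not integrable. We use two results of Zhu (2019, Proposition 1 and Theorem 1). For a positive continuous target density $\pi\propto p$, the chain is reversible for $\Pi=\pi^{\otimes N}$, and it converges to $\Pi$ in total variation from $\Pi$-almost every state. Our total variation distance takes values in $[0,1]$.

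We measure the spread of a state by
$$\Psi(S)=\Big(\frac1N\sum_{i<j}(\theta_i-\theta_j)^4\Big)^{1/4}.$$

## 3 Theory

The main bound needs only a lower bound on the slope.

**(A1)** There are $g>0$ and $x_*$ such that $\log p(y)-\log p(x)\ge g(y-x)$ whenever $x\le y\le x_*$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Assume (A1), let $N\ge3$, and suppose $D=x_*-\mu(S^{(0)})>0$. Then for every $k$,*
$$\Pr\big[\text{some point of }S^{(0)},\dots,S^{(k)}\text{ exceeds }x_*\big]\le\frac CD\Big(\Psi(S^{(0)})+\frac{k}{g\sqrt N}\Big).$$

Thus a group with $\Psi\ll D$ needs at least order $\sqrt N gD$ iterations to advance a distance $D$. A steeper slope gives a lower speed limit.

**Corollary 1.** *There are universal $c,R_0>0$ with the following property. Let $\pi=\mathcal N(0,1)$, $N\ge3$ and $R\ge R_0$, and draw the initial points independently from $\mathcal N(-R,1)$. For all $k\le c\sqrt NR^2$, the law of $S^{(k)}$ is at distance at least $1/2$ from $\Pi$.*

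An overdispersed start does not remove the obstruction. Consider targets that concentrate as a posterior does with $\beta$ observations.

**(A2)** $\pi_\beta\propto e^{-\beta U}$, where $U:\mathbb R\to\mathbb R$ is convex and $C^2$, with a minimizer at which $U''>0$.

Fix $N\ge3$ and any probability density $q_0$. Start from $q_0^{\otimes N}$, and let $d_\beta(k)$ be the distance between the law of $S^{(k)}$ and $\pi_\beta^{\otimes N}$.

**Theorem 2.** *Assume (A2) and let $\beta\to\infty$.*

1. *If $k_\beta/\beta\to0$, then $d_\beta(k_\beta)\to1$.*
2. *If $U$ is quadratic and $k_\beta/\beta\to\infty$, then $d_\beta(k_\beta)\to0$.*

With a wider proposal, the same substitution rule is exponentially faster.

**Theorem 3.** *For each $N\ge3$ there is $\gamma_0(N)$ with the following property. Fix $\gamma\ge\gamma_0(N)$ and assume (A2) with $U$ quadratic. If $\beta\to\infty$ and $k_\beta/\log\beta\to\infty$, then $d_\beta(k_\beta)\to0$.*

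Finally, the diagonal covariance sampler has slow examples in every dimension.

**Proposition 1.** *Let $p(\theta)=p_1(\theta[1])\,w(\theta)$ on $\mathbb R\times[0,1]^{d-1}$, where $p_1>0$ satisfies (A1) and $w$ lies between two positive constants. Run SA-MCMC with the moment-matched diagonal Gaussian proposal, discarding proposals outside the support. Then Theorem 1 holds for the first coordinates, with $C$ depending on $N$, $d$ and $\sup w/\inf w$.*

## 4 Discussion

For fixed $N$ and one-dimensional Gaussian targets, Theorem 2 determines the best order of burn-in that a quantitative version of Zhu's ergodicity theorem can give. Theorem 3 shows that the cost comes from the width of the proposal.

Several questions remain open. We do not prove that the factor $\sqrt N$ is sharp. We do not treat full covariance proposals for $d\ge2$, or Student-$t$ and scale-mixture proposals. Our constants are not optimized, and for large $N$ and a dispersed $q_0$, Theorem 2 may take effect only at very large $\beta$. Theorem 3 concerns burn-in only, and a large $\gamma$ may reduce efficiency at equilibrium.

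## Appendix 1: Proof of the quartic inequality

In Appendices 1 and 2, $c$ and $C$ denote positive universal constants that may change from line to line. Put $z_n=(\theta_n-\mu)/\sigma$, so that $z_{N+1}=Z$. With $n$ ranging over $1,\dots,N$, define
$$a=-\min_n z_n,\qquad m_j=\frac1N\sum_n z_n^j,\qquad b=\frac1N\sum_n|z_n|^3\ge1,\qquad L=\Psi/\sigma.$$
Expanding gives $L^4=\sum_nz_n^4+3N$. Using $1\le m_4\le N$, $m_3^2\le m_4$ and $\|z\|_4\le\|z\|_3$, we obtain
$$\max_{n\le N}|z_n|\le L,\qquad N^{1/4}\le L\le(2N^2)^{1/4},\qquad |m_3|\le L^2/\sqrt N,\qquad L^3\le3Nb.\tag{1}$$

Let $h(y)=y^4+6y^2-4m_3y$. This function is convex, and $\frac1N\sum_{n\le N}(y-z_n)^4=h(y)+m_4$. Hence $\Psi'^4-\Psi^4\le\sigma^4(h(Z)-h(z_J))$, where primes refer to $S'$. Also $\sigma'^2\le\sigma^2(1+(Z^2-z_J^2)/N)$. By concavity of roots, whichever point is deleted,
$$\Delta\mu=\frac{\sigma(Z-z_J)}N,\qquad\Delta\sigma\le\frac{\sigma(Z^2-z_J^2)}{2N},\qquad\Delta\Psi\le\frac{\sigma\,(h(Z)-h(z_J))}{4L^3}.\tag{2}$$

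The next lemma shows that $\Psi^4$ is a supermartingale if the leftmost point is always deleted.

**Lemma 1.** *There is a universal $c_0\in(0,1)$ such that every state satisfies*
$$E\big[(h(Z)-h(-a))1_{Z>-a}\big]\le-c_0(1+a)(a^3+b).$$

*Proof.* Since $z_n\ge-a$,
$$\zeta:=m_3+a-\frac1a=\frac1N\sum_{n\le N}(z_n+a)(z_n-1/a)^2\ge0.$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The formulas for truncated normal moments show that the expectation in the lemma equals $G(a)-4\zeta E(Z+a)_+$, where
$$G(a)=(5-2a^2-a^4)\Phi(a)-(a^3+5a+4/a)\phi(a).$$

We first show that $G<0$ on $(0,\infty)$. Write $\Phi/\phi=\sum_j\alpha_ja^j$. The identity $(\Phi/\phi)'=1+a\Phi/\phi$ gives $\alpha_0=\kappa:=1/(2\phi(0))=1.25331\ldots$, $\alpha_1=1$ and $\alpha_j=\alpha_{j-2}/j$. All coefficients of $(5-2a^2-a^4)\Phi/\phi$ of degree at least six are therefore negative. Dropping them gives
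$$\frac{G(a)}{\phi(a)}\le5\kappa-H(a),\qquad H(a)=\frac4a+\frac43(a^3+a^5)+\kappa\Big(\frac{11}8a^4-\frac12a^2\Big).$$

On $(0,\infty)$, $H$ lies above its tangent at $t=0.77$. Indeed, the first two terms are convex, and the last exceeds its tangent by
$$\kappa(a-t)^2\Big[\frac{11}8(a^2+2at+3t^2)-\frac12\Big]\ge0.$$
Direct evaluation gives $H(t)>6.398$ and $0<H'(t)<0.151$. So $H(a)>6.398-0.77\cdot0.151>6.28>5\kappa$, and $G<0$.

Next, $G(a)\sim-4\phi(0)/a$ as $a\to0$, and $G(a)\sim-a^4$ as $a\to\infty$. By continuity, $G(a)\le-c(1+a)(a^3+a+1/a)$. The lemma follows because $E(Z+a)_+\ge c(1+a)$ and
$$b=m_3+\frac2N\sum_{n\le N}(z_n)_-^3\le m_3+2a=\zeta+a+1/a.\qquad\square$$

## Appendix 2: Proof of the speed limit

In Lemmas 2–5 we assume that $\log p(y)-\log p(x)\ge y-x$ for all $x\le y$. We first compare the deletion weights. For $n\le N+1$, put
$$\bar z=\frac Z{N+1},\qquad Q=N+\frac{NZ^2}{N+1},\qquad t_n=\frac{N+1}N\,\frac{(z_n-\bar z)^2}Q,\qquad K_n=\frac{2|z_n-\bar z|}{(1-t_n)^2}.$$
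Here $Q$ is the centered sum of squares of $z_1,\dots,z_{N+1}$. The centered sum of squares after $z_n$ is removed is $Q(1-t_n)$.

**Lemma 2.** *The weights are proportional to $\omega(t_n)/p(\theta_n)$ for a decreasing function $\omega$. If $K_i\le\sigma/2$, then for all $u>0$,*
$$\Pr[\theta_J\ge\theta_i+u\mid Z]\le Ne^{-u/2}.$$

*Proof.* Substitution into the Gaussian density gives
$$\omega(t)=(1-t)^{-1/2}\exp\Big(-\frac{(N+1)t}{2(1-t)}\Big),\qquad-\frac{N+1}{2(1-t)^2}\le(\log\omega)'(t)\le0.$$
Let $z_n\ge z_i$. If $t_n\ge t_i$, then $\omega(t_n)\le\omega(t_i)$. Otherwise
$$t_i-t_n\le2(N+1)N^{-2}|z_i-\bar z|(z_n-z_i).$$
In both cases $\log(\omega(t_n)/\omega(t_i))\le K_i(z_n-z_i)$, because $(N+1)^2\le2N^2$. Thus $\lambda_n/\lambda_i\le e^{-(\theta_n-\theta_i)/2}$. Sum over $n$. $\square$

A leftmost point that carries most of the variance can have a very large $K_i$, and then it may escape deletion. We show that this protection ends within $N$ iterations.

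**Lemma 3.** *There are universal $N_0$ and $C_0\ge1$ with the following property. Suppose $N\ge N_0$, $a^2>(N-1)/2$ and $\sigma\ge C_0L$. Then there is a stopping time $1\le\tau\le N$ such that no point exceeds $\mu_0+\Psi_0$ at times before $\tau$, and for every $A\ge1$,*
$$E\big[(\mu_\tau-\mu_0)_++A\Psi_\tau+N^{1/4}\sigma_\tau\big]\le A\Psi_0.$$

*Proof.* Let $s$ be the initial standard deviation, and rescale so that $\mu_0=0$ and $\sigma_0=1$. The symbols $a$ and $L$ keep their initial values, so $L\ge a\ge\sqrt{N/3}$ and $s\ge C_0\sqrt{N/3}$. Call the point at $-a$ the straggler. All estimates below hold for large $N$, uniformly in the state and in $p$.

Let $M=\lfloor N/4\rfloor$, and let $Z_k$ be the normal variable at step $k$. Call step $k$ *tame* if $\max_{j\le k}|Z_j|\le\log N$ and $\sum_{j\le k}Z_j^2\le N$. Let $\tau$ be the first step that is not tame, or $M$ if that is earlier. With probability $1-o(1)$, all $M$ steps are tame and at least $c_1N$ of $Z_1,\dots,Z_{M-2}$ exceed $16$, for a universal $c_1\in(0,1/4)$.

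By Chebyshev's inequality, at least $3N/4$ initial points lie in $[-2,2]$. At least $N/2$ of them remain throughout. After a tame step $\sigma_k^2\le e$, and therefore $|\mu_k|\le2+\sqrt2\,\sigma_k\le5$. The proposal at any step $k\le\tau$ thus has absolute value at most $5+2|Z_k|$. In particular, no point exceeds $L$ before time $\tau$.

We now show that the straggler is deleted by step $M$ with probability $1-o(1)$. Consider tame steps at which it is present. The current standard deviation is at least $(a-5)/\sqrt N\ge1/2$, so a proposal with $Z_k>16$ lands beyond $3$. A point in $[-2,2]$ has $K_i\le C\le s/4$. By Lemma 2, the probability that any of these steps deletes a point beyond $3$ is at most $N^2e^{-s/2}=o(1)$.

Outside these exceptional events, suppose the straggler is present at step $M-1$ or $M$. The other points then include $c_1N$ points beyond $3$ and $N/2$ points in $[-2,2]$. Pairing them shows that their centered sum of squares is at least $c_1N/2$. So the straggler has $1-t_i\ge c$ and $K_i\le C\sqrt N$, which is at most $s/4$ if $C_0$ is large. By Lemma 2, the deleted point lies below $-a+1$, except with probability $Ne^{-s/2}$. No tame proposal lies there. At most two initial points do, since $(a-1)^2>N/3$. Two steps therefore suffice to delete the straggler.

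Let $X$ be the quantity inside the expectation in the lemma, and let $x=S^{(\tau)}$. The identity $\Psi^4=\|x-\mu\|_4^4+3N\sigma^4$ gives
$$\Psi_\tau\le\|x\|_4+N^{1/4}(|\mu_\tau|+2\sigma_\tau).$$
If all steps are tame and the straggler is deleted, then
$$\|x\|_4\le(L^4-a^4)^{1/4}+N^{1/4}(5+2\log N).$$
Since $a^4\ge N^2/9\ge L^4/18$, we get $X\le0.99AL$ on this event. In all cases,
$$X\le CA\|x\|_4\le CA\Big(L+N^{1/4}\big(5+2\max_{k\le M}|Z_k|\big)\Big),$$
so $EX^2\le CA^2L^2$. Cauchy–Schwarz gives $EX\le(0.99+o(1))AL\le AL$. $\square$

Fix this $N_0$, and set $A=24/c_0$.

**Lemma 4.** *There is a universal $C_1\ge C_0$ with the following property. If $\sigma\ge C_1L$, and either $N<N_0$ or $a^2\le(N-1)/2$, then $E[(\Delta\mu)_++A\Delta\Psi]\le0$.*

*Proof.* Let $i$ index the leftmost of the $N+1$ points, so $z_i=\min(-a,Z)$. Put $\xi=z_J-z_i\ge0$. We first show that $E\xi^2\to0$ as $C_1\to\infty$, uniformly in $N$ and the state.

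Fix $\varepsilon\in(0,1)$. Choose $B$ so that $\Pr[|Z|>BN^{1/4}]\le\varepsilon/(2N^2)$ for all $N$. When $|Z|\le BN^{1/4}$, we have $Q\le(1+B^2)N$ and $|z_i-\bar z|\le(1+2B)L$. There are three cases.

- If $i=N+1$, then $Q(1-t_i)=N$.
- If $i\le N$ and $a^2\le(N-1)/2$, then $Q(1-t_i)\ge N-Na^2/(N-1)\ge N/2$.
- If $i\le N<N_0$, then $Q(1-t_i)\ge\frac12(Z-\max_{n\le N}z_n)^2$. This is at least $\varepsilon^2/(8N_0^4)$ outside an event of probability at most $\varepsilon/(2N_0^2)$.

So $K_i\le C(\varepsilon,N_0)L$ outside an event of probability at most $\varepsilon/N^2$. Since $\xi\le2(L+|Z|)$, we have $E\xi^4\le CN^2$, and the exceptional event contributes at most $C\sqrt\varepsilon$ to $E\xi^2$. On its complement, Lemma 2 applies once $C_1$ is large. The contribution there is at most $C(\log N)^2/\sigma^2\le C/C_1^2$. This proves the claim.

By convexity,
$$h(z_i)-h(z_J)\le|h'(z_i)|\,\xi\le C(1+|Z|^3)(a^3+b)\,\xi.$$
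For large $C_1$, its expectation is at most $\frac{c_0}2(a^3+b)$. Also $h(Z)-h(z_i)=(h(Z)-h(-a))1_{Z>-a}$. Lemma 1, (1) and (2) now give
$$E\Delta\Psi\le-\frac{c_0\sigma(1+a)b}{8L^3}\le-\frac{c_0\sigma(1+a)}{24N}.$$
Finally, $E(\Delta\mu)_+\le\sigma E(Z+a)_+/N\le\sigma(1+a)/N$. $\square$

To cover narrow states as well, define
$$F(\sigma)=\sqrt N\log(1+\sigma N^{-1/4}),\qquad V=A\Psi+F(\sigma).$$
Note that $0\le F\le N^{1/4}\sigma\le\Psi$.

**Lemma 5.** *From every state there is a stopping time $1\le\tau\le N$ such that no point exceeds $\mu_0+V_0$ at times before $\tau$, and*
$$E[(\mu_\tau-\mu_0)_++V_\tau]\le V_0+C/\sqrt N.$$

*Proof.* Let $v=\sigma/(N^{1/4}+\sigma)\le1$. Since $F$ is increasing and concave, (2) gives
$$\Delta F\le\frac{v(Z^2-z_J^2)}{2\sqrt N}.\tag{3}$$
If $\sigma\ge C_1L$, use either Lemma 3, or Lemma 4 and (3) with $\tau=1$.

Otherwise take $\tau=1$. By (1) and (2),
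$$(\Delta\mu)_++A\Delta\Psi\le\frac{C\sigma}{L\sqrt N}(1+Z^4+|z_J|).$$
Here $\sigma/L=v(N^{1/4}+\sigma)/L\le(1+C_1)v$. Add (3), and note that $C|z_J|-z_J^2/2$ is bounded above. We obtain $(\Delta\mu)_++\Delta V\le C(1+Z^4)/\sqrt N$. $\square$

*Proof of Theorem 1.* Rescale so that $g=1$, and first suppose that the slope condition holds on all of $\mathbb R$. Apply Lemma 5 repeatedly to obtain stopping times $0=T_0<T_1<\cdots$. Put
$$W_j=V_{T_j}+\sum_{l=1}^j(\mu_{T_l}-\mu_{T_{l-1}})_+.$$
Then $W_j+C(k-j)/\sqrt N$, for $0\le j\le k$, is a nonnegative supermartingale. During $[T_j,T_{j+1})$, every point is at most $\mu_0+W_j$. Since $T_k\ge k$, the maximal inequality bounds the probability in the theorem by $(V_0+Ck/\sqrt N)/D$. This suffices because $V_0\le(A+1)\Psi_0$.

In general, we may assume that all initial points are at most $x_*$, since otherwise $\Psi_0>D$. Replace $p(x)$ by $p(x_*)e^{x-x_*}$ for $x>x_*$. The original and modified chains can be coupled to agree until the first proposal beyond $x_*$.

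That proposal is the rightmost of the $N+1$ points. Their deviations from $\bar z$ sum to zero, so some $n\le N$ has $|z_n-\bar z|\le Z-\bar z$. In the modified chain, Lemma 2 gives $\lambda_n\ge\lambda_{N+1}$. The proposal is thus retained with probability at least $1/2$, and the modification costs at most a factor of two. $\square$

*Proof of Corollary 1.* Let $\mathcal B$ be the event that at least $N/4$ points are at most $-R/2$. For large $R$, Markov's inequality gives $\Pi(\mathcal B)\le1/4$. We show that $\Pr[S^{(k)}\in\mathcal B]\ge3/4$.

We have $E\Psi_0\le(6N)^{1/4}$, and $\mu_0\le-3R/4$ with probability at least $0.99$. Apply Theorem 1 with $x_*=-R/2$ and $g=R/2$. This proves the claim when $N\le c'R^4$ and $k\le c\sqrt NR^2$, for small $c'$ and $c$.

If $N>c'R^4$, then $k\le N/4$ after decreasing $c$. With probability at least $3/4$, at least half of the initial points are at most $-R/2$. Each iteration replaces at most one of them. $\square$

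We record two facts for later use. In both, $N$ and $\gamma$ are fixed.

**(F1)** Call a proposal *$\delta$-regular* if $|Z|\le1/\delta$ and it is at distance at least $\delta\sigma$ from every current point. Then every $\sigma(S_{-n})/\sigma$ is bounded above and below, with constants depending only on $N,\gamma,\delta$. The same therefore holds for every $\sigma q(\theta_n\mid S_{-n})$. The probability of a $\delta$-regular proposal tends to one as $\delta\to0$, uniformly in the state.

**(F2)** Let $p$ be positive and continuous, and let $\mathcal K$ have compact closure in $\{\sigma>0\}$. Then $P^N(S,\cdot)\ge\varepsilon\nu$ on $\mathcal K$ for some $\varepsilon>0$, where $\nu$ is uniform on a box. To see this, take $\mathcal K\subset[-r_0,r_0]^N$. At step $n$, replace $\theta_n$ by a point of $[r_0+2n,r_0+2n+1]$, and apply (F1).

*Proof of Proposition 1.* The last $d-1$ coordinates of the proposal are independent of the first. Each lands in $[0,1]$ with probability at least $1/3$, since its mean is in $[0,1]$ and its standard deviation is at most $1/2$. Condition on all of them doing so, as otherwise the state does not change.

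By (F1), they are all $\delta$-regular with conditional probability tending uniformly to one as $\delta\to0$. On that event, ratios of weights differ from the one-dimensional ratios by a bounded factor. So the tail bound of Lemma 2 holds with a larger prefactor.

The proof of Lemma 4 now applies with $N_0=N+1$, once irregular proposals are added to its exceptional event. Lemma 3 is not needed, and the narrow case of Lemma 5 holds for any deletion rule. In the last step of the proof of Theorem 1, the retention probability $1/2$ becomes another positive constant. $\square$

## Appendix 3: Proof of the lower bound for every initialization

We use Foster's bound (Meyn and Tweedie, 2009, Chapter 11): if $W\ge0$ has drift at most $-c<0$ outside a set, then the mean hitting time of that set is at most $W/c$.

*Proof of Theorem 2(1).* Place the minimizer at $0$, with $U(0)=0$. The *greedy chain* uses the same proposals but always deletes the point with the largest $U$. Ties have probability zero. By dominated convergence, for any fixed number of steps, SA-MCMC can be coupled to agree with the greedy chain with probability tending to one as $\beta\to\infty$.

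Fix $\eta\in(0,1)$. We first show that the greedy chain almost surely visits
$$\mathcal B_\eta=\{\Psi\le\eta|\mu|\}.$$
Condition on its initial state. Constants may now depend on this state and on $N,U,\eta$. The points stay in a bounded symmetric interval, on which $u=\sqrt U$ satisfies $c|x|\le u(x)\le C_2|x|$. Let $r=\max_n|\theta_n|$, and let $u_-$ and $u_+$ be the smallest and largest values of $u(\theta_n)$. Almost surely $u_->0$.

Outside $\mathcal B_\eta$ we have $\sigma\le r\le|\mu|+\Psi\le C\sigma$. The proposal density is therefore at most $C/r$ everywhere and at least $c/r$ on $[-r,r]$. A proposal $y$ changes $W=\sum_n\log(u(\theta_n)/u_-)\ge0$ by
$$-\log_+\frac{u_+}{u(y)}+N\log_+\frac{u_-}{u(y)}.$$
The expectation of this change is at most $-c+Cu_-/u_+$. By Foster's bound, there is $\delta>0$ such that, from any of these states, the chain almost surely reaches $\mathcal B_\eta\cup\{u_-\ge\delta u_+\}$.

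When $u_-\ge\delta u_+$, put $x=u_-/(3C_2)$ and $I=[x,(1+\eta/N)x]$. Every point of $I$ has smaller $U$ than every current point. So $N$ consecutive proposals in $I$ replace the entire state and leave it in $\mathcal B_\eta$. Until $\mathcal B_\eta$ is reached, the density bound gives each such proposal probability at least $c$. Repeating these trials proves the claim.

Now remove the conditioning, and let $T$ be the hitting time of $\mathcal B_\eta$. Since $\Psi>0$, we have $\mu_T\ne0$. Choose $k_0$ and $x_0>0$ so that $T\le k_0$ and $|\mu_T|\ge2x_0$ with probability at least $1-\eta$. For large $\beta$, the same event has probability at least $1-2\eta$ under SA-MCMC.

On this event, apply Theorem 1 or its reflection at time $T$, with $x_*=\mu_T/2$ and $g=\beta g_0$, where $g_0=\min|U'(\pm x_0)|>0$. The probability that a point enters $(-x_0,x_0)$ within $k$ further steps is at most $C(2\eta+k/(x_0g_0\beta))$, with $C$ universal.

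Since $d_\beta$ is nonincreasing, we may assume $k_\beta\ge k_0$. As $\pi_\beta(-x_0,x_0)\to1$, we get $\liminf d_\beta(k_\beta)\ge1-(2+2C)\eta$. Let $\eta\to0$. $\square$

## Appendix 4: Proof of the matching upper bound

*Proof of Theorem 2(2).* By affine equivariance, a spectral gap for $\pi=\mathcal N(0,1)$ gives the same gap for every $\beta$. We obtain one by combining an inequality outside a compact set with a local inequality, in the manner of Bakry et al. (2008). Constants may depend on $N$.

Let $j$ maximize $|\theta_j|=r$, and let $K\ge4\sqrt N$. We assign an interval $I(S)$ to states of two types.

- *Type 1: $K\sigma\le\max(r,1)$.* Take $I=\theta_j-\operatorname{sign}(\theta_j)\,\sigma[K,2K]$. The range of the state is at most $2\sqrt N\sigma$, so every $y\in I$ is at distance between $K\sigma/2$ and $3K\sigma$ from each current point. Also $|y|\le\max(r,2)$, so $\pi(\theta_j)\le e^2\pi(y)$.
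- *Type 2: $K\sigma>\max(r,1)$ and $r\ge r_0$.* Divide $[-r/2,r/2]$ into $N+1$ equal intervals. Take the middle third of the first one whose interior contains no current point.

The set $\mathcal K$ of remaining states has compact closure in $\{\sigma>0\}$. Outside $\mathcal K$, let $\hat P$ replace $\theta_j$ by a uniform point $y\in I(S)$. These proposals are $\delta$-regular and $|I|\ge\delta\sigma$, for some $\delta=\delta(N,K)$. By (F1), $P\ge\varepsilon\hat P$ outside $\mathcal K$ for some $\varepsilon>0$.

We claim that, for large $K$ and $r_0$,
$$\int_{\mathcal K^c}\Pi(dS)\,\hat P(S,\cdot)\le\Pi/4.\tag{4}$$
The density of the left side relative to $\Pi$ at $S'$ is a sum over $j$ of integrals $\int\pi(x)\,dx/(\pi(y)|I(S)|)$. Here $y=\theta_j'$, and $x$ ranges over the values of $\theta_j$ from which the move is possible.

For type 1, let $\ell=|y-\theta_i|$ for a fixed $i\ne j$. Then $|I|\ge\ell/3$ and $|x-\theta_i|\le4\sqrt N\ell/K$. The total contribution is at most $24e^2N^{3/2}/K$. For type 2, it is at most $3N(N+1)\int_{|x|\ge r_0}e^{-3x^2/8}|x|^{-1}dx$. This proves (4).

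Let $\mathcal E(f)=\frac12E(f(S)-f(S'))^2$ for the stationary chain. Integrate $f(S)^2\le2(f(S)-f(S'))^2+2f(S')^2$ against $1_{\mathcal K^c}\Pi\hat P$. By (4),
$$\int_{\mathcal K^c}f^2d\Pi\le C\mathcal E(f)+\frac12\int f^2d\Pi.$$
Take $\nu$ from (F2), and center $f$ so that $\nu(f)=0$. Jensen's inequality, (F2) and the triangle inequality over $N$ steps give $\int_{\mathcal K}f^2d\Pi\le C\mathcal E(f)$. Hence $\operatorname{Var}_\Pi f\le C\mathcal E(f)$.

On symmetric functions, $P$ is positive semidefinite. Indeed, at stationarity and given the unordered $N+1$ points, the proposed point and the deleted point are independent draws with probabilities proportional to $\lambda_n$. So a symmetric initial density $\psi$ relative to $\Pi$ gives distance at most $\|\psi\|_{L^2(\Pi)}e^{-ck}$.

Finally, condition all initial points to lie in $\{x:|x|\le M,\ q_0(x)\le M\}$. For large $M$, this changes the initial law by arbitrarily little. Its density relative to $\pi_\beta^{\otimes N}$ is then at most $e^{C_M\beta}$ for $\beta\ge1$, and the result follows. $\square$

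## Appendix 5: Proof of logarithmic burn-in with a wider proposal

*Proof of Theorem 3.* Again take $\pi=\mathcal N(0,1)$. The constants $c,C$ depend only on $N$, and $\gamma$ is large. Define
$$\rho=\Big(1+\sum_{n\le N}\theta_n^2\Big)^{1/2},\qquad Y=\log_+\frac{\rho}{\sqrt\gamma\,\sigma},\qquad W=\log\rho+Y.$$
We will show that $W$ has uniformly negative drift outside a compact set.

We first bound its increases. The density of replacing $\theta_n$ by $y$ satisfies
$$T_n(y)\le q(y\mid S)\min\Big\{1,\frac{\lambda_n}{\lambda_{N+1}}\Big\}\le\frac1\gamma\min\Big\{\frac1\sigma,\frac{\pi(y)}{\sigma(S_{-n})\pi(\theta_n)}\Big\}.$$
For $i\le N$ with $i\ne n$, we have $\sigma(S_{-n})\ge c|y-\theta_i|$ and $\sigma\ge c|\theta_n-\theta_i|$. Integrating the bound $T_n\le1/(\gamma\sigma)$ gives $E\log_+(\sigma/\sigma')\le C/\gamma$.

If $\rho$ increases, then $|y|>|\theta_n|$, so $T_n(y)\le C/(\gamma|y-\theta_n|)$. For $|y|>2\rho$, this bound gains a factor $e^{-3y^2/8}$. Since $\log(\rho'/\rho)\le|y-\theta_n|/\rho$, integration gives $E\log_+(\rho'/\rho)\le C/\gamma$. Thus every state satisfies
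$$E(\Delta W)_+\le C/\gamma.\tag{5}$$

*Case 1: $\gamma\sigma\le\rho$.* The state is of type 1 in Appendix 4, with $K=\gamma/\sqrt{N+1}$. The proposal falls in $I(S)$ with probability at least $c$. When it does, every $\sigma(S_{-n})$ with $n\le N$ is comparable to $\gamma\sigma$, and $q(\theta_n\mid S_{-n})$ is comparable to $1/(\gamma^2\sigma)$. Since $q(y\mid S)\le1/(\gamma\sigma)$ and $\pi(\theta_j)\le e^2\pi(y)$, the point $\theta_j$ is deleted with probability at least $c/\gamma$.

After this move, $\sigma'\ge c\gamma\sigma$ and $\rho'\le C\rho$. As $Y\ge\frac12\log\gamma$ before the move, it gives $\Delta W\le C-\frac12\log\gamma$. Combining this with (5), for large $\gamma$,
$$E\Delta W\le(C-c\log\gamma)/\gamma\le-1/\gamma.$$

*Case 2: $\gamma\sigma>\rho$.* Put $\alpha=\rho/(\gamma\sigma)\in[1/\gamma,1)$. The proposal density is at most $\alpha/\rho$ everywhere and at least $c\alpha/\rho$ on $[-\rho,\rho]$. After a substitution by $y$,
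$$Y'\le\log_+\frac{C(\rho+|y|)}{\sqrt\gamma\,\min_{i\le N}|y-\theta_i|}.$$
For large $\gamma$, this vanishes when $|y|\ge2\rho$, and its integral over $y$ is at most $C\rho/\sqrt\gamma$. So $E\Delta Y\le C\alpha/\sqrt\gamma$.

Next, with $r=\max_{n\le N}|\theta_n|$, write
$$\rho'^2-\rho^2=-(r^2-y^2)_++\xi,\qquad\xi=\max_{n\le N+1}\theta_n^2-\theta_J^2.$$
Given a $\delta$-regular proposal, (F1) yields $\Pr[\xi\ge u\mid Z]\le C_{\delta,\gamma}e^{-u/2}$. Also $\xi/\rho^2\le(1+\gamma|Z|)^2$. For fixed $\gamma$, it follows that $E\xi/\rho^2\to0$ uniformly as $\rho\to\infty$. For $\rho\ge2$, the density bound gives $E(r^2-y^2)_+\ge c\alpha\rho^2$. Therefore
$$E\Delta W\le\frac{E(\rho'^2-\rho^2)}{2\rho^2}+E\Delta Y\le-c\alpha+C\alpha/\sqrt\gamma+o(1).$$

Fix $\gamma$ large, and then $\rho_0$ large. The two cases give $E\Delta W\le-c/\gamma$ outside the compact set $\mathcal K=\{\rho\le\rho_0,\ \sigma\ge1/\gamma\}$.

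We finish by splitting the minorization (F2), taken with $\varepsilon\le1/2$. From $\mathcal K$, an $N$-step trial produces a draw from $\nu$ with probability $\varepsilon$. After a failed trial, (5) and Foster's bound give a uniformly bounded mean return time to $\mathcal K$. Hence there is a randomized stopping time $T$ with $S^{(T)}\sim\nu$ independent of $T$, and $E_ST\le C_\gamma(1+W(S))$. Consequently,
$$\|P^k(S,\cdot)-\Pi\|_{TV}\le\frac{2C_\gamma(1+W(S))}k+\|\nu P^{\lfloor k/2\rfloor}-\Pi\|_{TV}.$$
The last term tends to zero by Zhu's ergodicity theorem, since $\nu\ll\Pi$. After $\pi_\beta$ is rescaled to $\mathcal N(0,1)$, each fixed initial state has $W\le\frac12\log\beta+O(1)$. Dominated convergence over $q_0^{\otimes N}$ completes the proof. $\square$
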